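# Multivariate Density Estimation via Adaptive Partitioning: Necessary and Sufficient Conditions for Posterior Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which densities are learned by the Liu–Wong posterior on binary partitions, in every dimension and with no assumption on the true density. Let Λ(I) be the largest expected log-likelihood of a histogram with I cells. The posterior is consistent if and only if Λ(2I) − Λ(I) = o(log I). Up to logarithmic factors, it concentrates at rate n^{−s/(2s+1)} if and only if the Kullback–Leibler approximation error decays at least as fast as I^{−2s}. In particular, the moment condition in the theorem of Liu and Wong cannot be dropped. Without it, a Hellinger approximation exponent r guarantees exactly the exponent s = r − 1/2, and for r < 1/2 the posterior can be inconsistent.

## 1. Introduction

A histogram in several dimensions is useful only if its cells follow the data. The optional Pólya tree [19] and Bayesian sequential partitioning [16] achieve this by placing a prior on recursive partitions. Liu and Wong [15] analysed a prior of the second kind. Their theorem concerns square integrable densities that are approximated at Hellinger rate I^{−r} by histograms with I cells. It gives the posterior rate n^{−r/(2r+1)}, up to logarithms.

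Square integrability looks like a technical convenience, since model selection attains the same rate without it [2]. We therefore ask what the posterior does at an arbitrary density. First, at exactly which densities is it consistent? Second, at exactly which densities does it attain a given polynomial rate?

Both answers depend on one deterministic sequence, the best expected log-likelihood Λ(I) available with I cells. A cut costs about log n in prior log-probability, so the posterior keeps cutting while the likelihood pays more than that. Each new cell also adds about 1/n to the squared Hellinger spread of the posterior. A tall spike of negligible mass can thus attract enough cuts to spoil the estimate. Theorem 2.1 shows that an excess of cuts is the only way consistency can fail, and identifies when it occurs. Theorem 2.2 does the same for rates.

We recall the related literature. The standard consistency theorems [17, 4] give sufficient conditions and require the truth to lie in the Kullback–Leibler support of the prior. The recent study of inconsistency in [3] also works within that support. For histograms, the support condition means finite entropy, that is, bounded Λ. The boundary found here lies well outside it.

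The general rate theorems [10, 18] and the Hellinger rates for partition priors [15, 13, 11] are likewise sufficient conditions. See [8] for optional Pólya trees under Hölder smoothness, and [7] for lower bounds under Gaussian priors. Converse theorems like Theorem 2.2 are known as maxiset theorems for model selection in Gaussian noise [1], and we borrow from that literature the idea of summing increments over dyadic scales. Inconsistency caused by a linearly growing number of components is known for Gibbs-type priors [9]. We know of no earlier description of all the densities at which a prior on adaptive partitions succeeds or fails.

Section 2 states the results. Section 3 treats a fixed partition, Section 4 bounds the log-likelihood uniformly over partitions, and Section 5 treats partitions with o(n) cells. Section 6 combines these bounds.

## 2. Main results on posterior consistency and concentration

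Let Y₁, …, Yₙ be independent with density f₀ and law P on Ω = [0,1)^p. Write μ for Lebesgue measure and N(B) for the number of observations in B. Put

$$\rho^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad K(f,g)=\int f\log(f/g).$$

We use the inequalities ρ² ≤ K, ρ² ≤ ‖f−g‖₁ and ‖f−g‖₁² ≤ 2K. The dimension p is fixed, and constants c, C may change from line to line.

### 2.1. Densities on binary partitions

A *binary partition* T arises from Ω by repeatedly halving a cell along one coordinate. Its size |T| is its number of cells. We fix one tree of cuts for each T. This tree has |T|−1 internal nodes, and a node of depth d is a dyadic box of volume 2^{−d}. Let D_T(y) ≤ |T|−1 be the depth of the cell containing y.

Let 𝒯_I be the set of binary partitions of size at most I. Counting labelled trees gives #𝒯_I ≤ (4p)^I. A *density on T* is a density that is constant on the cells of T. Let Θ_I consist of the densities on members of 𝒯_I. Each of them is bounded by 2^I.

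Let f_T and f̂_T be the densities on T with cell masses P(A) and N(A)/n. Define

$$\ell(T)=\sum_j\log\hat f_T(Y_j),\qquad \ell(I)=\max_{T\in\mathcal T_I}\ell(T).$$

For every density q on T,

$$\sum_j\log q(Y_j)=\ell(T)-nK(\hat f_T,q).\tag{2.1}$$

### 2.2. Approximation in likelihood

The population versions of these quantities are

$$\Lambda(T)=\sum_{A\in T}P(A)\log\frac{P(A)}{\mu(A)},\qquad \Lambda(I)=\max_{T\in\mathcal T_I}\Lambda(T)=\max_{g\in\Theta_I}\int f_0\log g .$$

Both ℓ(T) and Λ(T) increase under refinement. The numbers Λ(I) are finite for every density. By Jensen's inequality, martingale convergence and Fatou's lemma, they increase to Λ(∞) = ∫f₀ log f₀ ≤ ∞. We put

$$R(T)=K(f_0,f_T),\qquad R(I)=\min_{g\in\Theta_I}K(f_0,g)=\Lambda(\infty)-\Lambda(I).$$

### 2.3. Prior specification

The prior Π of [15] is generated in three steps.

1. Draw a size I ≤ n with probability proportional to exp(−λI log I).
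2. Draw T uniformly among the binary partitions of size I.
3. Draw the cell masses θ from the Dirichlet(α, …, α) law, conditioned on min θᵢ ≥ τ_I = τ₀I^{−κ} when I ≥ 2.

We allow any λ > 0, 0 < α ≤ 1, κ > 1 and τ₀ ≥ 0, subject to 2τ₂ < 1 so that the prior is defined. The choice τ₀ = 0 removes the truncation, and then conditions on κ can be ignored.

### 2.4. Consistency and concentration rate

The posterior is *consistent* at f₀ if Π(ρ(f,f₀) > ε | Y) → 0 in probability for every ε > 0. It *has exponent s* at f₀ if, for some a ≥ 0,

$$\Pi\big(\rho(f,f_0)>n^{-s/(2s+1)}(\log n)^a\mid Y\big)\to0\quad\text{in probability}.$$

**Theorem 2.1.** *For every p and every density f₀, the following are equivalent.*

(i) *The posterior is consistent at f₀.*

(ii) *For every δ > 0, Π(|T| > δn | Y) → 0 in probability.*

(iii) *Λ(2I) − Λ(I) = o(log I) as I → ∞.*

**Theorem 2.2.** *Let s > 0 and κ ≥ 2s+1. For every p and every density f₀, the posterior has exponent s at f₀ if and only if R(I) = O(I^{−2s}(log I)^a) for some a ≥ 0.*

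Condition (iii) involves none of the hyperparameters. The condition on κ in Theorem 2.2 is weaker than the condition κ > max(2, 4s) used in [15].

There are two main difficulties. First, a single observation can contribute order n to ℓ(T), yet ℓ(T) must be controlled to within o(n log n) over all partitions. Even a spare factor of log log n would be too much. Second, when p ≥ 2, the cuts attracted by spikes can slice the rest of the space into cells too numerous to refine. We exclude this by an exchange argument.

### 2.5. Discussion

#### 2.5.1. Comparison to Hellinger approximation

**Corollary 2.3.** *Let r > 0.*

(a) *If ∫f₀² < ∞ and κ ≥ 2r+1, the posterior has exponent r if and only if ρ(f₀,Θ_I) = O(I^{−r}(log I)^a) for some a ≥ 0.*

(b) *Suppose only that ρ(f₀,Θ_I) = O(I^{−r}). If r ≥ 1/2, the posterior is consistent. If r > 1/2 and κ ≥ 2r, it has exponent r − 1/2.*

Part (a) supplies a converse to the theorem of [15]. Part (b) is sharp, as the next examples show.

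#### 2.5.2. Densities with one spike

Let (π_k)_{k≥1} be a probability vector with finite Shannon entropy, and put t_k = Σ_{j≥k} π_j. Define

$$f_0(y)=2^k\pi_k\quad\text{for }2^{-k}\le y^1<2^{-k+1}.\tag{2.2}$$

**Corollary 2.4.** *The posterior is consistent at (2.2) if and only if t_k = o(k^{−1} log k). If π_k ∝ k^{−1−2r}, then ρ(f₀,Θ_I) ≍ I^{−r}, and:*

- *for r < 1/2, the posterior is inconsistent;*
- *for r = 1/2, it is consistent but has no positive exponent;*
- *for r > 1/2 and κ > 2r, it has exponent r − 1/2 and no larger one.*

The model selection estimator of [2, Theorem 1 and Section 2.3], applied to the same partitions with weights (8p)^{−|T|}, has rate n^{−r/(2r+1)} at all these power-law examples. For r = 1 that rate is n^{−1/3}, whereas the posterior rate is n^{−1/4+o(1)}.

#### 2.5.3. Scope

Theorem 2.2 does not identify the power of log n. Theorem 2.1 concerns the prior of [15], which allows up to n cells. We make no claim about variants that cap the size at o(n).

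## 3. Bounds for a fixed partition

Let W(T) be the prior probability of T times its marginal likelihood, so that Π(T | Y) ∝ W(T). By (2.1), W(T) ≤ Π(T)e^{ℓ(T)}. Define the score

$$S(T)=\ell(T)-\lambda|T|\log n .$$

**Lemma 3.1.** *If |T| = I ≤ n, then*

$$\log\Pi(T)+\ell(T)\le S(T)+CI\log(2n/I),$$
$$\log W(T)\ge S(T)-CI\log(2n/I)-CnI\tau_I .$$

*Proof.* We have −λI log I − CI ≤ log Π(T) ≤ −λI log I, which gives the first bound. The second is trivial for I = 1.

Let I ≥ 2. Since ∏θᵢ ≤ I^{−I}, the prior density of θ on its support is at least

$$\Gamma(\alpha I)\Gamma(\alpha)^{-I}I^{(1-\alpha)I}\ge c^I(I-1)!.$$

Substitute θᵢ = τ_I + (1−Iτ_I)θᵢ′ and integrate θ′ over the simplex. With Nᵢ = N(Aᵢ), the marginal likelihood is at least

$$c^I(1-I\tau_I)^{2n}\binom{n+I-1}{I-1}^{-1}\frac{\prod_iN_i!}{n!}\prod_i\mu(A_i)^{-N_i}.$$

Now use ∏Nᵢ!/n! ≥ ∏(Nᵢ/n)^{Nᵢ}, bound the binomial coefficient by (2en/I)^I, and note that Iτ_I ≤ 2τ₂ < 1. ∎

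The next lemma says that a large partition forces a diffuse posterior, whatever the data.

**Lemma 3.2.** *There are t, c₀, I₀ > 0 such that, if I₀ ≤ |T| = I ≤ n and nτ_I ≤ c₀, then*

$$\Pi\big(\rho(f,f_0)\le t\sqrt{I/n}\mid T,Y\big)\le 1/2 .$$

*Proof.* Let Gᵢ be independent Gamma(α+Nᵢ) variables. Their sum G has mean and variance m = n+αI ≤ 2n, and θ = (Gᵢ/G) is independent of G. The posterior given T is the law of θ conditioned on min θᵢ ≥ τ_I.

Let c_α be the probability that a Gamma(α) variable exceeds 1. All the Gᵢ exceed 1 with probability at least c_α^I. Given this event, G has mean at most 2n/c_α. With c₀ = c_α/4, Markov's inequality shows that min θᵢ ≥ τ_I has probability at least c_α^I/2.

Put vᵢ = √P(Aᵢ), so that ρ(f,f₀) ≥ ‖√θ − v‖₂. Since E(√G − √m)² ≤ 1, the event |√G − √m| ≤ 2 has probability at least 3/4. If this event holds and ‖√θ − v‖₂ ≤ t√(I/n), then for I ≥ I₀(t),

$$\Big(\sum_i(\sqrt{G_i}-\sqrt m\,v_i)^2\Big)^{1/2}\le 2+t\sqrt{2I}\le 2t\sqrt I .$$

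In that case at least I/2 indices satisfy |√Gᵢ − √m vᵢ| ≤ 3t.

Each such inequality has probability at most ω(t), for a function ω with ω(t) → 0 as t → 0. Indeed, for Nᵢ ≥ 1 the density of √Gᵢ is uniformly bounded by Stirling's formula, and for Nᵢ = 0 the law is fixed and continuous. The probability in the lemma is therefore at most (8/3)(2√ω(t)/c_α)^I. Take t small. ∎

**Lemma 3.3.** *Let I₀ ≤ I ≤ n/2 and nτ_I ≤ c₀. If Π(ρ(f,f₀) ≤ t√(I/n) | Y) ≥ 3/4, then*

$$\ell(2I)\le\ell(I)+CI\log n,$$

*where C depends only on p and the prior.*

*Proof.* Lemma 3.2 gives Π(|T| ≤ I | Y) ≥ 1/2. Hence every T satisfies

$$W(T)\le2\sum_{T'\in\mathcal T_I}W(T')\le2e^{\ell(I)}.$$

Apply Lemma 3.1 to a partition of size 2I that attains ℓ(2I). ∎

## 4. Uniform bounds for the log-likelihood

We use two standard facts about a countable class of sets with Vapnik–Chervonenkis (VC) dimension at most V, where V ≥ 1 [5, Theorems 3.4 and 5.1].

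**(V1)** For fixed points y₁, …, y_m and independent random signs εⱼ,
$$E\sup_B\Big|\sum_j\varepsilon_j1_B(y_j)\Big|\le C\sqrt{Vm}.$$

**(V2)** With probability at least 1 − n^{−3}, every B in the class satisfies
$$|N(B)-nP(B)|\le C\sqrt{nP(B)V\log n}+CV\log n.$$

Let 𝒰_k be the class of unions of at most k cells of one binary partition, which may have any size. A VC bound of order k log(kp) for trees with k leaves is given in [12]. We need a bound that is linear in k.

**Lemma 4.1.** *The VC dimension of 𝒰_k is at most Ck, where C depends only on p.*

*Proof.* Fix m ≥ k points and a set U ∈ 𝒰_k with a nonempty trace on them. Discard the cells of U that contain no point, leaving j ≤ k cells.

The cuts at the least common ancestors of these cells form a full binary tree with j leaves. Extend these cuts to hyperplanes and route all m points down this tree. Leaf i receives mᵢ ≥ 1 points, and on them U has the trace of a single box. There are at most (mᵢ+1)^{2p} such traces. At an internal node v, the split is determined by a coordinate, the side receiving fewer points, and the number s_v ≥ 1 of those points.

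The nodes receiving at least x points form a subtree with at most m/x leaves. Every node with s_v ≥ x is a branching node of that subtree. Thus the i-th largest s_v is at most m/i, and

$$\prod_vs_v\le(em/j)^j,\qquad\prod_i(m_i+1)\le(2m/j)^j.$$

Now generate a description at random. Choose j with probability 2^{−j}. Choose the tree shape, coordinates, sides and leaf traces uniformly, and each s_v with probability proportional to s_v^{−2}. Every nonempty trace is produced with probability at least

$$(Cm/j)^{-(2p+2)j}\ge(Cm/k)^{-(2p+2)k}.$$

So there are at most 1 + (Cm/k)^{(2p+2)k} traces. This is less than 2^m when m/k is a large enough constant. ∎

**Lemma 4.2.** *For each measurable set F there is a random variable Z_F with E Z_F² ≤ CnP(F) such that*

$$|(N-nP)(U\cap F)|\le Z_F\sqrt k\qquad\text{for all }k\ge1,\ U\in\mathcal U_k .$$

*Proof.* Let Z_k be the supremum of the left side over 𝒰_k. Symmetrization, (V1) and Lemma 4.1 give E Z_k ≤ C√(knP(F)).

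Replacing one observation changes Z_k by at most 1, and only if the old or the new point lies in F. The Efron–Stein inequality gives Var Z_k ≤ nP(F). Put Z_F = √2 sup_{i≥0} 2^{−i/2}Z_{2^i}. Then

$$EZ_F^2\le CnP(F)+4\sum_i2^{-i}\operatorname{Var}Z_{2^i}\le CnP(F).\qquad∎$$

Separating positive and negative deviations shows that any k cells of any binary partition satisfy

$$\sum_A|N(A)-nP(A)|\le2Z_\Omega\sqrt k,\qquad Z_\Omega=O_P(\sqrt n).\tag{4.1}$$

**Lemma 4.3.** *Suppose b = limsup Λ(I)/log²I is finite. There are random variables Xₙ ≥ 0 with limsup E Xₙ² ≤ Cb such that, uniformly in I ≤ n and T ∈ 𝒯_I,*

$$|\ell(T)-n\Lambda(T)|\le X_n\sqrt{nI}\log n+o_P(n\log n).$$

*The left side is also O_P(√(nI) log n), with the same uniformity.*

*Proof.* With ψ(x) = x log x,

$$\ell(T)-n\Lambda(T)=\log2\sum_{v\text{ internal}}(N-nP)(v)+\sum_{A\in T}\big[\psi(N(A))-\psi(nP(A))\big].$$

*The sum over cells.* On [0,n] we have |ψ(x) − ψ(y)| ≤ (1+log n)|x−y| + 1. By (4.1), the sum is O_P(√(nI) log n).

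The sum is also o_P(n log n). At most 2n/log n cells have max(N(A), nP(A)) > log n, and by (4.1) they contribute O_P(n√(log n)). The other cells contribute O(n log log n).

*Nodes with P(v) < 1/n.* If such a box contains k+2p observations, then 2p of them span a box of mass below 1/n that contains k others. This has probability at most n^{2p}/k!. Taking k = ⌈log n/√(log log n)⌉ shows that these nodes contribute I·o_P(log n).

*Nodes with P(v) ≥ 1/n.* Let F_d be the union of all dyadic boxes of depth d and mass at least 1/n. Suppose T has k_d such internal nodes at depth d. Their union belongs to 𝒰_{k_d} and lies in F_d. By Lemma 4.2, the total contribution is at most

$$\sum_dZ_{F_d}\sqrt{k_d}\le\sqrt I\Big(\sum_dZ_{F_d}^2\Big)^{1/2}=:X_n\sqrt{nI}\log n .$$

It remains to show that Σ_d P(F_d) ≤ (Cb + o(1)) log²n.

Call a dyadic interval *l-heavy* if the l-th marginal of P gives it mass at least 1/n. Let H_l(y) count the l-heavy intervals containing y^l. If y ∈ F_d, then d < Σ_l H_l(y). Hence

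$$\sum_dP(F_d)\le\sum_lEH_l(Y_1).$$

The number k of l-heavy intervals is finite, because the marginal has no atoms. Cutting all of them gives a partition of size k+1 with depth function H_l. Its cell masses have entropy at most log(k+1), so

$$k/n\le EH_l(Y_1)\le\big[\Lambda(k+1)+\log(k+1)\big]/\log2 .$$

Since b is finite, this forces k+1 ≤ n² for large n. Therefore E H_l(Y₁) ≤ (Cb + o(1)) log²n. ∎

The hypothesis of Lemma 4.3 is itself a consequence of consistency.

**Lemma 4.4.** *If the posterior is consistent at f₀, then Λ(I) = O(log²I).*

*Proof.* For I ≤ n put

$$M_{n,I}=\max_{T\in\mathcal T_I}\sum_jD_T(Y_j)/n.$$

Then 0 ≤ nM_{n,I} log 2 − ℓ(I) ≤ n log n.

The summands lie in [0,1]. Deleting the j-th summand lowers the maximum by at most that summand at the maximizing partition. The Efron–Stein inequality thus gives Var M_{n,I} ≤ E M_{n,I}. This is the self-bounding argument of [6, Section 3.3].

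Let n = 2^k and a_k = E M_{n,n}. Splitting the sample into halves shows that E M_{n,n/2} ≤ a_{k−1}. Clearly also E M_{n,n/2} ≤ a_k.

By consistency and Lemma 3.3, M_{n,n} ≤ M_{n,n/2} + Ck with probability tending to one. By Chebyshev's inequality, both variables are within 2√a_k of their means with probability at least 1/2. So for large k,

$$a_k\le a_{k-1}+4\sqrt{a_k}+Ck .$$

Induction gives a_k ≤ B²k² for a large constant B. Finally, Λ(2^k) ≤ max_{T∈𝒯_{2^k}} E D_T(Y₁) ≤ a_k. ∎

For rates we need a bound that improves with the quality of the partition.

**Lemma 4.5.** *Suppose Λ(∞) < ∞, and let J = Jₙ ≤ n. There is a random variable ζ such that, with probability tending to one, all T ∈ 𝒯_J satisfy*

$$|\ell(T)-n\Lambda(T)-\zeta|\le C\big(\sqrt{nJR(T)}+J\big)\log^2n .$$

*Proof.* Each vector of cell counts has probability at most exp(−nK(f̂_T,f_T)), and there are at most (n+1)^J such vectors. By (2.1) and a union bound, with probability tending to one,

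$$0\le\ell(T)-\sum_j\log f_T(Y_j)\le CJ\log n\qquad\text{for all }T\in\mathcal T_J.$$

Write Ph = ∫h dP and Δ(h) = Σⱼh(Yⱼ) − nPh. Put f̄ = min(f₀, 2^{J+3}) and ζ = Δ(log f̄). It remains to bound Δ(log(f̄/f_T)).

On {f₀ > 0}, write log(f̄/f_T) = z + w, where

$$z=\log2\sum_{d=0}^{J-1}1_{B_d},\qquad B_d=\{D_T\le d,\ f_0>2^{d+3}\}.$$

Let u = log(f₀/f_T). Where z = 0 we have w = u. Where z > 0 we have 4·2^{D_T} < f̄e^{−z} ≤ 8·2^{D_T}. Since f_T = P(A)2^{D_T} on a cell A, it follows that

$$w\le\min\{u,\log(8/P(A))\}\ \text{ on }A,\qquad w>\log4\ \text{ and }\ z\le u\ \text{ where }z>0 .$$

The function φ(x) = x − 1 + e^{−x} is nonnegative, and Pφ(u) ≤ R(T). Since φ(x) ≥ cx for x ≥ log 4, we obtain Pz ≤ CR(T).

*The term z.* The set B_d is a fixed set minus the union of the k_d internal nodes of depth d. Apply (V2) and Lemma 4.1 for each of the at most n² pairs (d, k_d), and sum over d. Since Σ_d(k_d+1) ≤ 2J, the Cauchy–Schwarz inequality gives, with probability at least 1 − 1/n and for all T,

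$$|\Delta(z)|\le C\sqrt{nJR(T)\log n}+CJ\log n .$$

*The term w.* Let |γ| ≤ 1/(4 log n). Where w ≤ 8 log n, we have w²e^{|γw|} ≤ Cφ(u) log n. Elsewhere, w²e^{|γw|} ≤ Cn^{−4}e^w, and Pe^w ≤ 8J. Therefore

$$\log Pe^{\gamma(w-Pw)}\le\gamma^2P\big(w^2e^{|\gamma w|}\big)\le C\gamma^2\big(R(T)\log n+1/n\big).$$

Chernoff's bound gives

$$|\Delta(w)|\le C\sqrt{(nR(T)\log n+1)\,x}+Cx\log n$$

outside an event of probability 2e^{−x}. Take x = J log(4p) + log n and sum over T. ∎

## 5. Partitions with o(n) cells

In this section f₀ is arbitrary and kₙ = o(n). Put β = λ(log n)/n, so that S(T) = ℓ(T) − nβ|T|. We first show that a partition with a nearly optimal score cannot fill much volume with small cells.

**Lemma 5.1.** *Given M, ξ > 0, there is c > 0 such that the following holds with probability tending to one. If T ∈ 𝒯_{kₙ} and its cells of volume at most Mβ have total volume greater than ξ, then S(T′) ≥ S(T) + cn for some T′ ∈ 𝒯_{kₙ}.*

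*Proof. Step 1: finding redundant cuts.* Define integers 0 = a₀ < a₁ < … < a_p recursively. Given a_{i−1}, put Vᵢ = 2^{pa_{i−1}+1}M and choose ηᵢ ∈ (0,1) with

$$5\eta_i+4\eta_i\log(2/\eta_i)\le\xi/(4pV_i).\tag{5.1}$$

Then choose aᵢ so large that the average gᵢ of f₀ over the grid of side 2^{−aᵢ} satisfies ‖f₀ − gᵢ‖₁ ≤ ηᵢ.

Say that an internal node has *type i* if its volume is at most Vᵢβ and the side it halves has length at most 2^{−aᵢ}. On such a node, gᵢ does not depend on the coordinate that is cut.

Let A be a cell of volume at most Mβ, with side lengths 2^{−d_l}. For large n, some d_l exceeds a_p. Hence one of the p intervals (a_{i−1}, aᵢ] contains no d_l. On the path to A, consider the last cut along a coordinate with d_l > aᵢ. At most pa_{i−1} cuts follow it, so its node has type i.

Thus for some i, the nodes of type i cover volume greater than ξ/p. The maximal ones are disjoint, and there are at least ξ/(pVᵢβ) of them. Since i has only p possible values, we may treat each separately and write g, η, V without the index.

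Let B = {f₀ > 2g}. Then P(B) ≤ 2η and |f₀1_{B^c} − g| ≤ |f₀ − g|. Put

$$\nu(v)=N(v\cap B)+n\int_v|f_0-g| .$$

With probability tending to one, ν(Ω) ≤ 4ηn. Let 𝒱 consist of the maximal nodes of type i with ν(v) ≤ nβ/2. Then

$$\beta\,\#\mathcal V\ge\xi/(pV)-8\eta.\tag{5.2}$$

*Step 2: removing them.* For v ∈ 𝒱, let k_v be the number of cuts in the subtree rooted at v, and let q_v = N(v)/(nμ(v)). On v define r_v = η + f̂_T/q_v, with r_v = 1+η if N(v) = 0. Then η ≤ r_v ≤ 2^{k_v+1}, and r_v has average 1+η on v.

For e ∈ {0,1}, stretch child e of v by a factor of two along the coordinate of the cut, so that it fills v. Its subtree becomes a binary partition of v with k_v^e cuts, where k_v^0 + k_v^1 = k_v − 1. The restriction of r_v to that child becomes a function r_v^e on v.

Given choices e(v), let T′ be the partition obtained by making all these replacements. On v ∈ 𝒱 put

$$q'=q_v\,r_v^{e(v)},\qquad h=\log\big(r_v/r_v^{e(v)}\big).$$

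Elsewhere put q′ = f̂_T and h = 0.

Because g does not depend on the stretched coordinate, ∫_v gh averages to zero over the two values of e(v). Likewise, n∫_v q′ averages to (1+η)N(v). We can therefore choose e(v) so that

$$n\int_vgh+n\int_vq'+n\beta k_v^{e(v)}\le(1+\eta)N(v)+n\beta(k_v-1)/2.\tag{5.3}$$

The function q′ is constant on the cells of T′, and q′ ≥ f̂_T e^{−h}. Normalizing q′ and using log x ≤ x−1 gives

$$\ell(T')\ge\ell(T)-\sum_jh(Y_j)-\sum_{v\in\mathcal V}\Big(n\int_vq'-N(v)\Big).\tag{5.4}$$

*Step 3: the sampling error.* The function h is determined by T, its cell counts, 𝒱 and the choices e(v). It therefore belongs to a deterministic family of size at most

$$(12p)^{k_n}\binom{n+k_n}{k_n}=e^{o(n)}.$$

Every member satisfies ∫e^{|h|}dμ ≤ 6/η. Since f₀ ≤ 2‖g‖_∞ on B^c, the variables (h1_{B^c})(Yⱼ) have uniformly bounded exponential moments. By Bernstein's inequality and a union bound, their centred sums are o_P(n), uniformly over the family.

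Also, |h| ≤ k_v + log(2/η) on v. Hence

$$\sum_jh(Y_j)\le n\int gh+\sum_{v\in\mathcal V}\nu(v)\big(k_v+\log(2/\eta)\big)+o_P(n).$$

Combine this with (5.3), (5.4) and ν(v) ≤ nβ/2. The terms in k_v cancel, leaving

$$S(T')-S(T)\ge\tfrac12n\beta\,\#\mathcal V-\eta n-4\eta n\log(2/\eta)-o_P(n).$$

By (5.1) and (5.2), the right side is at least nξ/(4pV) − o_P(n). ∎

**Lemma 5.2.** *For every density f₀ and every ε > 0,*

$$\Pi\big(|T|\le k_n,\ \|f-f_0\|_1>2\varepsilon\mid Y\big)\to0\quad\text{in probability}.$$

*Proof.* Choose a dyadic grid, with J cells, on which the average of f₀ is within ε/16 of f₀ in L₁. Choose ξ so that μ(F) ≤ ξ implies P(F) ≤ ε/16. Put M = 16J/ε², and let S* be the maximum score over 𝒯_{Jkₙ}.

We claim that, with probability tending to one, every T ∈ 𝒯_{kₙ} with ‖f̂_T − f₀‖₁ > ε satisfies S(T) ≤ S* − cn.

By Lemma 5.1, we may assume that the cells of volume at most Mβ have total volume at most ξ. Refine every other cell by the grid, obtaining T′ ∈ 𝒯_{Jkₙ}. This adds at most J/(Mβ) cells, so the penalty grows by at most nε²/16.

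We have ‖f_{T′} − f₀‖₁ ≤ ε/4. By (4.1), ‖f̂_{T′} − f_{T′}‖₁ = o_P(1) uniformly. Thus ‖f̂_{T′} − f̂_T‖₁ ≥ ε/2, and (2.1) gives

$$\ell(T')-\ell(T)=nK(\hat f_{T'},\hat f_T)\ge n\varepsilon^2/8.$$

This proves the claim.

Now let q be a density on T ∈ 𝒯_{kₙ} with ‖q − f₀‖₁ > 2ε. Either the claim applies to T, or K(f̂_T,q) ≥ ε²/2. By (2.1) and Lemma 3.1,

$$\Pi(T)\prod_jq(Y_j)\le\exp\big(S^*-c'n+o(n)\big).$$

There are e^{o(n)} such partitions, so the numerator of the posterior probability satisfies the same bound.

For the denominator, add ⌈√n⌉ arbitrary cuts to a partition attaining S*. By Lemma 3.1, the resulting partition has W ≥ exp(S* − o(n)). ∎

## 6. Proofs of the main results

### 6.1. Proof of Theorem 2.1

**(i) implies (iii).** By Lemma 4.4, Lemma 4.3 applies. Fix an integer L ≥ 2 and put n = LI. As I → ∞, consistency and Lemma 3.3 give ℓ(2I) ≤ ℓ(I) + CI log n with probability tending to one. Hence

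$$n\big(\Lambda(2I)-\Lambda(I)\big)\le CI\log n+2X_n\sqrt{2nI}\log n+o_P(n\log n).$$

The left side is deterministic. For large n, with probability at least 1/2, Xₙ is below a constant that does not depend on L. Therefore

$$\limsup_{I\to\infty}\frac{\Lambda(2I)-\Lambda(I)}{\log I}\le\frac CL+\frac C{\sqrt L}.$$

Let L → ∞.

**(iii) implies (ii).** Summing (iii) over dyadic scales gives Λ(I) = o(log²I). Lemma 4.3 with b = 0 then gives

$$\max_{T\in\mathcal T_n}|\ell(T)-n\Lambda(T)|=o_P(n\log n).$$

Fix δ ∈ (0,1), and let T* maximize Λ among partitions of size ⌈δn/2⌉. By (iii), Λ(n) − Λ(T*) = o(log n). By Lemma 3.1, uniformly over δn < |T| ≤ n,

$$\log W(T)-\log W(T^*)\le-\tfrac12\lambda\delta\,n\log n+o_P(n\log n).$$

There are at most (4p)^n such partitions, so (ii) follows.

**(ii) implies (i).** By a diagonal argument, there is a sequence kₙ = o(n) with Π(|T| > kₙ | Y) → 0 in probability. Apply Lemma 5.2. ∎

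### 6.2. Proof of Theorem 2.2

**Sufficiency.** This direction follows the usual scheme of [10, 18]. Put I = ⌈n^{1/(2s+1)}⌉, J = ⌈I(log n)^{a+2}⌉ and L₀ = Σⱼ log f₀(Yⱼ). Let T* have size I and attain R(I).

The variable X = L₀ − Σⱼ log f_{T*}(Yⱼ) has mean nR(I) and satisfies Ee^{−X} ≤ 1. So E X₊ ≤ nR(I) + 1. Since nτ_I = O(1), Markov's inequality and Lemma 3.1 give W(T*) ≥ e^{L₀−J} with probability tending to one.

Next,

$$E\Big[e^{-L_0}\sum_{|T|>J}W(T)\Big]\le\Pi(|T|>J)\le Ce^{-\lambda J\log J}.$$

Hence Π(|T| > J | Y) → 0 in probability.

For any fixed density q,

$$E\prod_j\big(q(Y_j)/f_0(Y_j)\big)^{1/2}\le e^{-n\rho^2(q,f_0)/2}.$$

For T ∈ 𝒯_J, the histogram f̂_T belongs to a deterministic set of at most (4p(n+1))^J densities. So with probability tending to one, all such T satisfy

$$\ell(T)-L_0\le-n\rho^2(\hat f_T,f_0)+CJ\log n.$$

By (2.1) and the triangle inequality, every q ∈ Θ_J then satisfies

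$$\sum_j\log q(Y_j)-L_0\le-\tfrac12n\rho^2(q,f_0)+CJ\log n .$$

Comparing with W(T*) shows that the posterior concentrates on {ρ² ≤ C′J(log n)/n}. Thus it has exponent s.

**Necessity.** Suppose the posterior concentrates at radius εₙ = n^{−s/(2s+1)}(log n)^a. Put a′ = (2a+1)(2s+1), and for large I choose

$$n=\big\lfloor I^{2s+1}(\log I)^{-a'}\big\rfloor .$$

Then nεₙ² = o(I), nτ_I → 0 and I ≤ n/2. By Lemma 3.3, with probability tending to one as I → ∞,

$$\ell(2I)\le\ell(I)+CI\log n.\tag{6.1}$$

The posterior is consistent, so Lemmas 4.4 and 4.3 apply. With (6.1), they give

$$\Lambda(2I)-\Lambda(I)=O\big(\sqrt{I/n}\,\log n\big).$$

This is summable over dyadic I. Hence Λ(∞) < ∞ and R(I) → 0.

Now apply Lemma 4.5 with J = 2I to a partition T attaining ℓ(I) and to a partition attaining R(2I). Since R(T) ≥ R(I) ≥ R(2I), inequality (6.1) gives

$$n\big(R(T)-R(2I)\big)\le C\big(\sqrt{nIR(T)}+I\big)\log^2n\le\frac{nR(T)}{\log^2I}+CI\log^6n .$$

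This holds with positive probability for all large I. We obtain the deterministic inequality

$$\big(1-(\log I)^{-2}\big)R(I)\le R(2I)+CI^{-2s}(\log I)^{a'+6}.$$

Iterate it along I, 2I, 4I, …. The product of the factors 1 − (log 2^kI)^{−2} is bounded away from zero, and R(2^kI) → 0. Therefore R(I) = O(I^{−2s}(log I)^{a′+6}). ∎

### 6.3. Proof of Corollary 2.3

We use an elementary form of the comparison between Kullback–Leibler and Hellinger distances (compare [20, Theorem 5] and [14, Lemma 3.4]). For x ≥ 0, y > 0, L ≥ 0 and w ≤ L,

$$xw-y(e^w-1)\le(4L+9)(\sqrt x-\sqrt y)^2.\tag{6.2}$$

If x ≤ 4y, the left side is at most x log(x/y) − x + y ≤ (x−y)²/y, which suffices. If x > 4y, it is at most (L+1/4)x, while (√x − √y)² ≥ x/4.

Let g_I be a Hellinger-best element of Θ_I. Put δ = I^{−2r} and g = (1−δ)g_I + δ ∈ Θ_I. Then ρ²(f₀,g) ≤ 2ρ²(f₀,Θ_I) + 4δ.

(a) Take x = f₀, y = g, w = log(f₀/g) and L = 3 log(1/δ), with I large. The left side of (6.2) integrates to K(f₀,g). Where w > L, it is at most f₀w ≤ f₀²δ^{−1}Le^{−L}. Hence

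$$\rho^2(f_0,\Theta_I)\le R(I)\le C\big(\rho^2(f_0,\Theta_I)+I^{-2r}\big)\log I .$$

Apply Theorem 2.2.

(b) For q ∈ Θ_{2I}, we have w = log(q/g) ≤ CI. Integrating (6.2) with x = f₀ and y = g gives ∫f₀ log(q/g) ≤ CI^{1−2r}. So

$$\Lambda(2I)-\Lambda(I)\le CI^{1-2r}.$$

For r ≥ 1/2, Theorem 2.1 applies. For r > 1/2, summation gives R(I) = O(I^{1−2r}), and Theorem 2.2 applies. ∎

### 6.4. Proof of Corollary 2.4

Let T consist of the first I−1 slabs in (2.2) and the remaining cell. The entropy of its cell masses is at most that of (π_k), so

$$\Lambda(T)\ge\log2\sum_k\pi_k\min(k,I)-C.$$

Conversely, every g ∈ Θ_I satisfies log g ≤ log min(f₀, 2^I) + g/f₀ on {f₀ > 0}. Together these bounds give

$$\Lambda(I)=\log2\sum_{k\le I}t_k+O(1).$$

Since t_k decreases, condition (iii) of Theorem 2.1 is equivalent to kt_k = o(log k).

Now let π_k ∝ k^{−1−2r}, so that t_k ≍ k^{−2r}. The same T gives ρ²(f₀,Θ_I) ≤ 2t_I. The slabs with 2I ≤ k ≤ 4I have total mass of order I^{−2r}. On them, log(f₀/g) ≥ cI for all g ∈ Θ_I and large I. Therefore

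$$\rho^2(f_0,\Theta_I)\asymp I^{-2r},\qquad R(I)\ge cI^{1-2r}.$$

The consistency assertions follow from the criterion just proved, and exponent r − 1/2 follows from Corollary 2.3(b). Finally, let r ≥ 1/2. Any exponent larger than r − 1/2 would imply an exponent s > r − 1/2 with 2s+1 ≤ κ. By Theorem 2.2, this contradicts the lower bound on R(I). ∎
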